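# A Short Proof of Superconvergence for Convex Optimal Control Problems Governed by Semilinear Parabolic Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dai and Chen obtained superconvergence of order $h^{3/2}$ for the semidiscrete approximation of a semilinear parabolic control problem on a convex polygon, with piecewise linear states and nonnegative piecewise constant controls. We give a short proof in which one comparison lemma replaces their three pairs of state and costate error estimates. We use their hypotheses (a monotone nonlinearity, a regular exact solution, a thin layer of elements along the free boundary, and a coercivity inequality), with the bounds on the nonlinear functions understood uniformly. We also assume two conditions that they leave implicit: the adjoint control operator is $H^1$-stable, and the discrete controls are bounded in $L^2$. Examples show that neither condition can be omitted.

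## 1. Introduction

A piecewise constant approximation of an optimal control is often much closer to a projection of that control than to the control itself. For elliptic equations this was studied in, for example, [1–3], and for linear parabolic equations in [4–6]. A priori error estimates for semilinear parabolic control problems can be found in [7, 8], and superconvergence of a fully discrete scheme in [9]. Dai and Chen [10, Theorems 3 and 4] obtained the order $h^{3/2}$ for the control, the state, and the costate of the semidiscrete scheme. These two theorems are the subject of this paper.

The proof in [10] consists of three pairs of nonlinear error estimates, each closed by Gronwall's lemma, and a variational argument. It also uses uniform $H^1(0,T;H^2)$ bounds for the continuous state and costate driven by the discrete control, which are not among the stated hypotheses. In [8, 11], locally Lipschitz nonlinearities are treated by proving maximum norm bounds for the discrete states.

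We use two observations instead. First, after a parabolic projection is introduced, all the required error estimates follow from one lemma. Second, the solution driven by the discrete control is the exact solution plus a remainder that is controlled by the error being estimated. The discretization error of this remainder can be absorbed, so no rate is needed for it. The resulting proof needs no $H^2$ regularity of auxiliary solutions, no discrete maximum norm estimate, no parabolic duality argument, and no Gronwall lemma.

The individual tools are known. The variational argument and the negative norm estimate for the control follow [10], and the splitting of the mesh goes back to [1]. For the use of auxiliary linear Galerkin problems in the semilinear setting, see [12, 13]. Comparison with the elliptic projection is due to Wheeler [14]. The bound (15) below is of a classical type [15], and we prove it by integration in time, as in Baker [16]. The absorption follows the idea of Schatz [17] and Schatz and Wang [18].

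The problem under consideration is

$$
\begin{gathered}
\min_{u\in K}\int_0^T\!\!\int_\Omega \big(g(y)+j(u)\big)\,dx\,dt,\\
y_t-\operatorname{div}(A\nabla y)+\phi(y)=f+Bu\ \text{ in }\Omega_T,\qquad y|_{\partial\Omega}=0,\qquad y(0)=y_0 .
\end{gathered}\tag{1}
$$

As in the error analysis of [10], $\Omega\subset\mathbb R^2$ is a convex polygon. We write $I=(0,T)$, $\Omega_T=\Omega\times I$, $V=H^1_0(\Omega)$, and $K=\{v\in L^2(\Omega_T):v\ge0\}$. The matrix $A(x)$ is bounded, symmetric, and uniformly positive definite. Further, $B$ is a bounded linear operator on $L^2(\Omega_T)$, $f\in L^2(\Omega_T)$, and $y_0\in H^2(\Omega)\cap V$.

The norms of $H^m(\Omega)$ and $L^q(\Omega)$ are $\|\cdot\|_m$ and $\|\cdot\|_{0,q}$, and $(\cdot,\cdot)$ is the inner product or duality pairing over $\Omega$. The inner product and norm of $L^2(\Omega_T)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. We also set

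$$
[z]=\|z\|_{L^2(I;L^4)},\qquad \|F\|_*=\|F\|_{L^2(I;V')}. \tag{2}
$$

The norm of a pair is the sum of the norms of its components. Constants $c,C$ never depend on $h$.

Section 2 describes the scheme, and Section 3 proves the comparison lemma. The superconvergence theorems follow in Section 4. Section 5 contains two examples concerning the hypotheses, and Section 6 concludes.

## 2. Approximation of the Control Problem

Let $T_h$ be a quasi-uniform triangulation of $\Omega$ with mesh size $h$. Let $V_h\subset V$ consist of the continuous piecewise linear functions and $U_h$ of the piecewise constants, and put $K_h=K\cap L^2(I;U_h)$. Let $Q_h$ be the $L^2(\Omega)$ projection onto $U_h$, and set $a(z,w)=(A\nabla z,\nabla w)$.

To treat the continuous and discrete equations together, let $X$ stand for either $V$ or $V_h$, with the $H^1$ norm. Let $R_X$ be the $a$-orthogonal projection of $V$ onto $X$. Thus $R_V$ is the identity and $R_h=R_{V_h}$ is the elliptic projection. We equip $W(X)=L^2(I;X)\cap H^1(I;X')$ with the norm

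$$
\|z\|_{W(X)}=\|z\|_{L^\infty(I;L^2)}+\|z\|_{L^2(I;H^1)}+\|z_t\|_{L^2(I;X')}.
$$

For a control $v$, the state $z=y_X(v)$ and costate $q=p_X(v)$ are the solutions in $W(X)$ of

$$
(z_t,w)+a(z,w)+(\phi(z),w)=(f+Bv,w),\qquad z(0)=R_Xy_0, \tag{3}
$$

$$
-(q_t,w)+a(q,w)+(\phi'(z)q,w)=(g'(z),w),\qquad q(T)=0, \tag{4}
$$

for all $w\in X$. We write $Z_X(v)=(y_X(v),p_X(v))$ and omit the subscript when $X=V$. The gradient of the reduced cost of (1) is $J'(v)=j'(v)+B^*p(v)$.

The semidiscrete problem minimizes the same cost over $K_h$, with state $y_{V_h}(v)$. Let $u\in K$ and $u_h\in K_h$ satisfy the first order optimality conditions of the two problems. With

$$
Z=(y,p)=Z(u),\qquad (y_h,p_h)=Z_{V_h}(u_h),\qquad \lambda=j'(u)+B^*p,
$$

these conditions are

$$
\langle\lambda,v-u\rangle\ge0\quad\forall v\in K,\qquad\text{equivalently,}\qquad \lambda\ge0,\quad \lambda u=0, \tag{5}
$$

$$
\langle j'(u_h)+B^*p_h,\,v_h-u_h\rangle\ge0\qquad\forall v_h\in K_h. \tag{6}
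$$

Our standing assumptions are as follows.

**(A1)** $\phi\in W^{2,\infty}_{\rm loc}(\mathbb R)$, $\phi'\ge0$, and $w\mapsto\phi'(w)$ takes bounded subsets of $H^1(\Omega)$ to bounded subsets of $L^2(\Omega)$.

**(A2)** The functions $j$ and $g$ are smooth and convex, their third derivatives are bounded, and $j''(u)\in L^\infty(I;W^{1,\infty})$.

**(A3)** As in [10, (30)], $\|w-R_hw\|_0\le Ch^2\|w\|_2$ for $w\in H^2(\Omega)\cap V$. This holds, for example, when $A$ is Lipschitz.

In [10], the conditions $\phi'(w)\in L^2(\Omega)$ and $j''(u)\in W^{1,\infty}(\Omega)$ are written without explicit bounds. We understand them uniformly, as stated above. The first serves only to bound $\phi'$ in $L^\infty(I;L^2)$ between states, whereas [10, (44), (56)] uses pointwise bounds for both $\phi'$ and $\phi''$. It holds whenever $\phi'$ has polynomial growth, for instance for $\phi(y)=y^3$.

We also use the standard estimates

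$$
\|w-Q_hw\|_0\le Ch\|w\|_1\quad(w\in H^1),\qquad \|w-R_hw\|_1\le Ch\|w\|_2\quad(w\in H^2\cap V). \tag{7}
$$

## 3. Some Preliminaries

Ladyzhenskaya's inequality $\|w\|_{0,4}^2\le C\|w\|_0\|w\|_1$ gives

$$
[z]^2\le C\|z\|\,\|z\|_{L^2(I;H^1)}. \tag{8}
$$

Call $b$ a *multiplier* if it is bounded in $L^\infty(I;L^{8/5})$ independently of $h$. Since $\frac58+\frac14+\frac18=1$ and $V\subset L^8(\Omega)$, Hölder's inequality shows that, for a multiplier $b$,

$$
|F|\le|bz|\quad\Longrightarrow\quad\|F\|_*\le C[z]. \tag{9}
$$

Suppose that $b\ge0$ is a multiplier and that $\theta\in W(X)$ satisfies

$$
(\theta_t,w)+a(\theta,w)+(b\theta,w)=(F,w)\quad\forall w\in X,\qquad\theta(0)=0. \tag{10}
$$

Then we have the energy inequality

$$
\|\theta\|_{W(X)}\le C\|F\|_*. \tag{11}
$$

Indeed, the choice $w=\theta$ bounds the first two terms of the norm, and (10) with (9) then bounds $\theta_t$. Reversing time gives the same inequality for backward equations.

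The first lemma supplies our multipliers.

**Lemma 1.** *Assume (A1) and (A2). If $v$ ranges over a bounded subset of $L^2(\Omega_T)$, then*

$$
\|y_X(v)\|_{L^\infty(I;H^1)}+\|p(v)\|_{L^\infty(I;L^8)}\le C .
$$

*Proof.* Set

$$
E(w)=\tfrac12a(w,w)+\int_0^1(1-s)\big(\phi'(sw),w^2\big)\,ds .
$$

The second term equals $\int_\Omega\int_0^{w}(\phi(r)-\phi(0))\,dr\,dx$. By (A1), $E(w)\ge c\|w\|_1^2$, and $E$ is bounded on bounded subsets of $V$. For $X=V_h$, testing (3) with $z_t$ gives

$$
E(z(t))\le E(R_hy_0)+\tfrac14\|f+Bv-\phi(0)\|^2 .
$$

Hence $\|z(t)\|_1\le C(1+\|v\|)$. The state $y(v)$ inherits this bound as the weak limit of its Galerkin approximations.

Since $g'$ grows at most quadratically, $g'(y(v))$ is bounded in $L^\infty(I;L^8)$. Test (4), for $X=V$, with $q_k^7$, where $q_k$ is the truncation of $p(v)$ at $\pm k$. The terms containing $a$ and $\phi'$ are nonnegative, so

$$
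\tfrac18\|q_k(t)\|_{0,8}^8\le\int_t^T\|g'(y(v))\|_{0,8}\,\|q_k\|_{0,8}^7\,ds .
$$

Take the supremum over $t$ and let $k\to\infty$. $\square$

For $z\in W(V)$ with $z(0)\in V$, define the *parabolic projection* $\Pi_Xz\in W(X)$ by

$$
\big((z-\Pi_Xz)_t,w\big)+a(z-\Pi_Xz,w)=0\quad\forall w\in X,\qquad(\Pi_Xz)(0)=R_Xz(0). \tag{12}
$$

Thus $\Pi_V$ is the identity, and we write $\Pi_h=\Pi_{V_h}$. On costates, and on the second component of a pair, $\Pi_X$ is defined with time reversed. The next lemma applies in either direction.

**Lemma 2.** *Assume (A3). If $z\in H^1(I;H^2\cap V)$, then, with $C$ depending on $z$,*

$$
\|\Pi_hz-R_hz\|_{W(V_h)}\le Ch^2,\qquad[z-\Pi_hz]\le Ch^{3/2}. \tag{13}
$$

*Moreover, there are numbers $\delta_h$, tending to zero with $h$, such that*

$$
[z-\Pi_hz]\le\delta_h\|z\|_{W(V)}\qquad\text{for all }z\in W(V)\text{ with }z(0)=0. \tag{14}
$$

*Proof.* The function $\Pi_hz-R_hz$ solves (10) with $b=0$ and $F=z_t-R_hz_t$. Thus (11) and (A3) give the first estimate in (13). The second follows because $[z-R_hz]^2\le Ch^2\cdot h$ by (8), (A3), and (7).

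For (14), put $\zeta=z-\Pi_hz$ and $\Theta(t)=\int_0^tR_h\zeta\,ds$. Integration of (12) gives $(\zeta,w)+a(\Theta,w)=0$ for $w\in V_h$. Choosing $w=R_h\zeta=\Theta_t$ and integrating again, we obtain

$$
\langle\zeta,R_h\zeta\rangle=-\tfrac12a(\Theta(T),\Theta(T))\le0 .
$$

Therefore $\|\zeta\|^2\le\langle\zeta,\zeta-R_h\zeta\rangle=\langle\zeta,z-R_hz\rangle$, and so

$$
\|\zeta\|\le\|z-R_hz\|\le\gamma_h\|z\|_{L^2(I;H^1)},\qquad \gamma_h=\sup_{w\in V,\ \|w\|_1=1}\|w-R_hw\|_0 . \tag{15}
$$

Here $\gamma_h\to0$, as in [18]. Indeed, $(w-R_hw,\psi)=a(w,G\psi-R_hG\psi)$, where the elliptic solution operator $G:L^2(\Omega)\to V$ is compact, and $R_h$ tends to the identity uniformly on compact subsets of $V$.

Finally, (11) applied to $\Pi_hz$ gives $\|\zeta\|_{L^2(I;H^1)}\le C\|z\|_{W(V)}$. Now (8) and (15) yield (14) with $\delta_h=C\gamma_h^{1/2}$. $\square$

The following comparison lemma is our only error estimate for the nonlinear equations. Its parameter $\eta$ allows $\phi'$ and $g'$ to be merely locally Lipschitz.

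**Lemma 3.** *Assume (A1), (A2), and $y\in L^\infty(\Omega_T)$. Let $v,\tilde v$ range over a bounded subset of $L^2(\Omega_T)$, and write $\tilde Z=(\tilde y,\tilde p)=Z(\tilde v)$. For $X\in\{V,V_h\}$ and $0<\eta\le1$,*

$$
\|Z_X(v)-\Pi_X\tilde Z\|_{W(X)}\le C_\eta\Big(\|B(v-\tilde v)\|_*+[\tilde Z-\Pi_X\tilde Z]\Big)+C\eta\,[\tilde y-y], \tag{16}
$$

*where $C$ is independent of $\eta$.*

*Proof.* Put $z=y_X(v)$ and $(\theta,\xi)=Z_X(v)-\Pi_X\tilde Z$. By Lemma 1 and (A1), both

$$
b=\int_0^1\phi'\big(\tilde y+s(z-\tilde y)\big)\,ds
\quad\text{and}\quad
m=(1+|\tilde p|)\big(1+\phi'(z)+\phi'(\tilde y)+|g'(z)|+|g'(\tilde y)|\big)
$$

are nonnegative multipliers.

By (3) and (12), $\theta$ solves (10) with $F=B(v-\tilde v)+b(\tilde y-\Pi_X\tilde y)$. Thus (9) and (11) give

$$
\|\theta\|_{W(X)}+[z-\tilde y]\le C\big(\|B(v-\tilde v)\|_*+[\tilde y-\Pi_X\tilde y]\big). \tag{17}
$$

By (4) and (12), $\xi$ solves the backward form of (10), with coefficient $\phi'(z)$ and right side $N+\phi'(z)(\tilde p-\Pi_X\tilde p)$, where

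$$
N=g'(z)-g'(\tilde y)-\big(\phi'(z)-\phi'(\tilde y)\big)\tilde p .
$$

For a suitable $C_\eta\ge1$, we have pointwise

$$
|N|\le m\big(C_\eta|z-\tilde y|+\eta|\tilde y-y|\big).
$$

If $|z-\tilde y|\ge1$ or $|\tilde y-y|\ge1/\eta$, this follows from $|N|\le m$. Otherwise $|z|,|\tilde y|\le\|y\|_{L^\infty(\Omega_T)}+1+1/\eta$, and it follows from the local Lipschitz continuity of $g'$ and $\phi'$. Hence (9) and (11) give

$$
\|\xi\|_{W(X)}\le C_\eta[z-\tilde y]+C\eta[\tilde y-y]+C[\tilde p-\Pi_X\tilde p].
$$

Together with (17), this is (16). $\square$

## 4. Superconvergence Properties

Let $\Omega^b(t)$ be the union of the triangles on which $u(t)$ is neither everywhere positive nor identically zero. We adopt the two assumptions of [10, Section 4].

**(A4)** $\operatorname{meas}\Omega^b(t)\le Ch$ for almost every $t$.

**(A5)** $\langle J'(Q_hu)-J'(u_h),\,Q_hu-u_h\rangle\ge c\|Q_hu-u_h\|^2$, with $c>0$.

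We also state two conditions that are not listed in [10].

**(A6)** $B^*$ is bounded from $L^2(I;V)$ to $L^2(I;H^1)$.

**(A7)** $\|u_h\|\le C$.

Condition (A6) is used in [10, (37), (92)]. Condition (A7) replaces the uniform regularity of $y(u_h)$ and $p(u_h)$ used in [10, (80), (85)]. It is implied by the conclusion (19), so it excludes no case in which that conclusion holds. Section 5 shows that (19) can fail if either condition is deleted.

Condition (A7) is automatic if $u_h$ is a discrete minimizer and $j$ is uniformly convex, which is the setting in which [10] introduces (A5). Indeed, $g$ lies above an affine function and $\|y_{V_h}(v)\|\le C(1+\|v\|)$. The discrete cost of $v$ is therefore at least $c\|v\|^2-C$, while that of $v=0$ is bounded by Lemma 1.

We begin with the control.

**Theorem 4** (cf. [10, Theorem 3]). *Assume (A1)–(A7) and*

$$
u,\ j'(u)+B^*p\in L^2(I;W^{1,\infty}),\qquad y,\ p\in H^1(I;H^2). \tag{18}
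$$

*Then*

$$
\|Q_hu-u_h\|_{L^2(I;L^2)}\le Ch^{3/2}. \tag{19}
$$

*Proof.* By (A7), it suffices to consider small $h$. Put $e=Q_hu-u_h$. Adding (6), with $v_h=Q_hu$, to (A5) gives

$$
c\|e\|^2\le\langle\lambda,e\rangle+\langle j'(Q_hu)-j'(u),e\rangle+\langle p(Q_hu)-p,Be\rangle+\langle p_h-p(u_h),Be\rangle. \tag{20}
$$

We estimate the four terms in turn.

*First term.* By (5), $\lambda Q_hu$ vanishes outside $\Omega^b(t)$. On each triangle of $\Omega^b(t)$, both $u(t)$ and $\lambda(t)$ have a zero, so there $\lambda Q_hu\le h^2\|\nabla\lambda\|_{0,\infty}\|\nabla u\|_{0,\infty}$. Since $\lambda u_h\ge0$, (A4) and (18) yield

$$
\langle\lambda,e\rangle\le\langle\lambda,Q_hu\rangle\le Ch^3. \tag{21}
$$

*Second term.* The values of $u(t)$ on a triangle form an interval that contains their mean $Q_hu$. By (A2), the oscillation of $j''$ on this interval is at most $Ch$. Hence

$$
j'(u)-j'(Q_hu)=j''(Q_hu)(u-Q_hu)+r,\qquad|r|\le Ch|u-Q_hu| .
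$$

The first summand has mean zero on each triangle and is therefore orthogonal to $e$. By (7),

$$
\langle j'(Q_hu)-j'(u),e\rangle\le Ch^2\|e\|. \tag{22}
$$

*Third term.* For $w\in L^2(I;V)$, (7) and (A6) give

$$
|\langle B(Q_hu-u),w\rangle|=|\langle Q_hu-u,\,B^*w-Q_hB^*w\rangle|\le Ch^2\|w\|_{L^2(I;H^1)} .
$$

Thus $\|B(v-u)\|_*\le C(h^2+\|v-Q_hu\|)$. The state $y$ is bounded by (18), so Lemma 3 applies. Taking $\tilde v=u$ and $\eta=1$, and using (13), we obtain

$$
\|Z_X(v)-\Pi_XZ\|_{W(X)}\le C\big(h^{3/2}+\|v-Q_hu\|\big),\qquad v\in\{Q_hu,u_h\}. \tag{23}
$$

The case $X=V$, $v=Q_hu$ gives

$$
\|p(Q_hu)-p\|\le Ch^{3/2}. \tag{24}
$$

*Fourth term.* Write $Z(u_h)=Z+D$. The two components of $D$ vanish at $t=0$ and $t=T$, respectively. By (23) with $X=V$, we have $\|D\|_{W(V)}\le C(h^{3/2}+\|e\|)$. Applying (13) to $Z$ and (14) to $D$ gives

$$
[Z(u_h)-\Pi_hZ(u_h)]\le C\big(h^{3/2}+\delta_h\|e\|\big).
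$$

Lemma 3 with $X=V_h$ and $v=\tilde v=u_h$, followed by the triangle inequality, now yields

$$
\|p_h-p(u_h)\|\le C_\eta\big(h^{3/2}+\delta_h\|e\|\big)+C\eta\|e\|. \tag{25}
$$

Substituting (21), (22), (24), and (25) in (20), we arrive at

$$
c\|e\|^2\le Ch^3+C_\eta h^{3/2}\|e\|+(C\eta+C_\eta\delta_h)\|e\|^2 .
$$

Fix $\eta$ with $C\eta\le c/4$. For small $h$ we also have $C_\eta\delta_h\le c/4$. The last term is then absorbed, and Young's inequality gives (19). $\square$

The state and costate need no further estimate.

**Theorem 5** (cf. [10, Theorem 4]). *Under the hypotheses of Theorem 4,*

$$
\begin{aligned}
\|y_h-R_hy\|_{L^\infty(I;L^2)}+\|y_h-R_hy\|_{L^2(I;H^1)}&\le Ch^{3/2},\\
\|p_h-R_hp\|_{L^\infty(I;L^2)}+\|p_h-R_hp\|_{L^2(I;H^1)}&\le Ch^{3/2}.
\end{aligned}
$$

*Proof.* Take $X=V_h$ and $v=u_h$ in (23), and use (19). By the first estimate in (13), replacing $\Pi_hZ$ with $R_hZ$ costs only $Ch^2$. $\square$

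## 5. Two Examples

The following examples play no part in the proofs. They show why (A6) and (A7) have to be stated. In both, $\Omega=(0,1)^2$ carries uniform triangulations, $T=1$, $A$ is the identity, and $\phi=0$. Let $S$ be the solution operator of the heat equation with zero initial and boundary data. It is injective, and by (14) its discrete counterpart $S_h=\Pi_hS$ converges to $S$ in the operator norm of $L^2(\Omega_T)$.

*Example 6 (failure without (A6)).* Let $j(s)=g(s)=s^2/2$ and

$$
u=1+x_1,\qquad p=(1-t)\sin\pi x_1\sin\pi x_2,\qquad y=-p_t-\Delta p .
$$

We have $\|Q_hu-u\|_{L^1(\Omega_T)}\ge ch$. By the uniform boundedness principle, there is $\beta\in L^\infty(\Omega_T)$ such that $\sigma_h=\langle Q_hu-u,\beta\rangle$ satisfies $|\sigma_h|/h^{3/2}\to\infty$ along a sequence $h\to0$. We work along this sequence. Choose $0\ne q\in L^2(\Omega_T)$ orthogonal to $p$, and set

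$$
Bv=\langle v,\beta\rangle q-\frac{\langle v,u\rangle}{\|p\|^2}\,p,\qquad f=y_t-\Delta y-Bu,\qquad y_0=y(0).
$$

Then $B^*p=-u$, so $\lambda=0$ and $u$ is the unique optimal control. All hypotheses of Theorem 4 other than (A6) hold, with $c=1$ in (A5).

Suppose that (19) holds. Since $\langle Q_hu-u,u\rangle=O(h^2)$, we get $B(u_h-u)/\sigma_h\to q$. Lemmas 2 and 3, which do not use (A6), give $\|p_{V_h}(u)-p\|\le Ch^{3/2}$. Also $p_h-p_{V_h}(u)=S_h^*S_hB(u_h-u)$. Consequently,

$$
(p_h-p)/\sigma_h\to S^*Sq\quad\text{in }L^2(\Omega_T).
$$

In particular $p_h\to p$, so $-B^*p_h\to u\ge1$ uniformly. For small $h$ the constraint in (6) is therefore inactive, and $Q_hu-u_h=Q_hB^*(p_h-p)$. Dividing by $\sigma_h$ and passing to the limit gives $B^*S^*Sq=0$. Pairing this identity with $(u_h-u)/\sigma_h$ gives $\|Sq\|^2=0$ in the limit, a contradiction.

*Example 7 (failure without (A7)).* Let $j=0$, $g(s)=(1+s^2)^{3/2}$, $f=0$, $y_0=0$, and $Bv=v-\int_\Omega v\,dx$. Then $u=0$ is optimal, with $y=p=0$.

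Since $\dim U_h>\dim V_h+1$, there is a nonzero $w_h\in U_h$, with $|w_h|\le1$, that is orthogonal to $V_h$ and to the constants. For every $k>0$, the control $u_h=k(1+w_h)$ gives $y_h=p_h=0$ and is a discrete minimizer. Moreover, $\|u_h\|^2\le4k^2$ and

$$
\langle J'(u_h)-J'(0),u_h\rangle=\langle g'(kSw_h),kSw_h\rangle\ge3k^3\int_{\Omega_T}|Sw_h|^3 .
$$

Thus (A5) holds with $c=1$ if $k=k(h)\ge1/h$ is large enough. All hypotheses of Theorem 4 other than (A7) are satisfied, but $\|Q_hu-u_h\|\ge1/h$.

## 6. Conclusion

Under (A1)–(A7) and the regularity (18) of the exact solution, both superconvergence theorems of Dai and Chen follow from one comparison lemma, which rests on the linear energy inequality. Approximation rates are needed only for the exact solution. The remaining discretization error is a small multiple of the control error and is absorbed by coercivity.
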